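# The Price of Many Agents in Offline MARL: Tight Sample Complexity for Set Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for offline cooperative multi-agent reinforcement learning (MARL) with set transformers look almost independent of the number $N$ of agents. However, they contain a concentrability coefficient of the joint state-action distribution, which can be exponential in $N$. We determine the sample complexity when the data are only assumed to cover each agent's own actions.

For softmax set transformers with bounded depth and norms and smooth activations, it is $N^{\Theta(\log(1/\varepsilon))}$ at accuracy $\varepsilon$. In the Gaussian model of Zhang et al. (2022) with an arbitrary bounded reward, it is $N^{\Theta(\log N)}$ at constant accuracy. A single ReLU unit raises both to $2^{\Theta(N)}$. For policy evaluation with one attention layer, we also find the leading constant in the exponent.

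The upper bounds follow from a structural theorem: the value of the team is analytic in the fraction of agents that change policy, uniformly in $N$. This theorem yields an explicit reweighting estimator that fits no network and allows coupled dynamics and relational policies.

## 1 Introduction

Cooperative MARL with interchangeable agents is usually approached with permutation invariant networks, in the hope that symmetry tames an exponentially large joint space. Zhang et al. (2022) gave this hope a theoretical basis in the offline setting. They modelled values and dynamics by set transformers and proved bounds in which the complexity of the network class is independent of $N$ or logarithmic in $N$.

Those bounds also contain a concentrability coefficient. It compares the joint distribution of all agents under the optimal policy with the data, and it is assumed finite but not estimated. There is reason to expect it to be large. When agents explore independently, the empirical distribution of their actions stays within about $N^{-1/2}$ of its mean. The data show every agent trying every action, yet they almost never show the team behaving differently. Escaping the curse of many agents therefore requires extrapolating team behavior from these small fluctuations.

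We determine the cost of this extrapolation. There are three obstacles. (i) Attention creates interactions of every order, so results for low-order interactions do not apply. (ii) The value function of a system with transformer dynamics need not be a transformer. Replacing it by its mean-field limit is too coarse, because the signal of order $k$ has size about $N^{-k/2}$, far below the mean-field error. (iii) A matching lower bound must use networks whose norms do not grow with $N$ or $1/\varepsilon$.

First, we show that the interaction among any $k$ agents in a smooth set transformer is $O(k!(R/N)^k)$ for a constant $R$ (Proposition 1). Bellman backups preserve bounds of this form (Theorem 2), and such bounds control distribution shift (Theorem 4).

Second, we give two algorithms. The model-free algorithm replaces the product of the agents' importance weights by a polynomial of degree $O(\log(1/\varepsilon))$ in those weights (Theorem 5). The model-based algorithm competes with all centralized policies and needs no concentrability assumption (Theorem 7).

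Finally, we prove matching lower bounds (Theorems 8 and 9). For small fixed $\varepsilon$ and large $N$, the minimax sample complexities are as follows, up to the logarithm of the size of the policy or model class.

| Setting | Smooth activations | ReLU |
|---|---|---|
| Model-free, fixed horizon | $N^{\Theta(\log(1/\varepsilon))}$ | $2^{\Theta(N)}$ |
| Model-based, Lipschitz reward | $N^{\Theta(\log(1/\varepsilon))}$ | $2^{\Theta(N)}$ |
| Model-based, arbitrary bounded reward | $N^{\Theta(\log(N/\varepsilon))}$ | $2^{\Theta(N)}$ |

**Technical Novelties.** The main step is Theorem 2. Changing one agent perturbs the next state of all $N$ agents, and the perturbations caused by different agents overlap. We bound all these overlaps by the finite differences of one scalar power series. This gives factorial bounds at every order in the finite system, which is what analytic continuation requires. The lower bounds use $k$ attention heads that cancel to order $k$ at the behavior policy.

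**More Related Work.** The closest result is by Zhan et al. (2024). Under single-agent coverage, they learn equilibria from $N^{O(k)}$ samples when rewards have interaction rank $k$ and transitions are decoupled. They leave more general transitions open. We treat the team optimum, with unbounded rank and coupled transitions. Unilateral coverage (Cui and Du, 2022) is designed for equilibria, which can be far from optimal for a team. Mean-field approaches to offline MARL include Wang et al. (2020) and Li et al. (2026). Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials beyond bounded density ratios.

Several of our tools come from elsewhere. Truncated expansions of product importance weights are unbiased for additive or low-order outcomes (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023). Cortez et al. (2022) interpolate low-degree polynomials in the treated fraction of a population. Our summation weights combine the logarithmic map used by Barvinok (2016) with the random truncation of Orlitsky et al. (2016). Attention is viewed as acting on measures by Sander et al. (2022), among others. Duerinckx (2021) uses mixed differences to bound correlations in particle systems. Wu and Yang (2019) use best approximation of $1/x$ and its dual to obtain matching statistical bounds.

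## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$. Vectors carry the Euclidean norm and matrices the operator norm. Signed measures carry the total variation norm, under which a probability measure has norm one. Let $\|f\|_\nu=(\mathbb E_\nu\|f\|^2)^{1/2}$, and let $e_j$ be the $j$th elementary symmetric polynomial. We assume $\varepsilon\le1/e$. The constants $K$ and $c$ may change from line to line and never depend on $N$, $n$, $\varepsilon$ or $\delta$. We use the bound $\sum_{j\le k}\binom Nj\le(e(1+N/k))^k$.

**Attention Mechanism and Transformers.** An input is a list $X=(x_1,\dots,x_N)$ of tokens in a standard Borel space. The network starts from $h_i=\iota(x_i)$, where $\iota$ is measurable and $\|\iota\|\le B$. Each of its $L$ layers has its own parameters and computes

$$
u_i=\sum_{\eta}\frac{\sum_j\exp(h_i^\top W^{QK}_\eta h_j)\,W^V_\eta h_j}{\sum_j\exp(h_i^\top W^{QK}_\eta h_j)},\qquad h_i\leftarrow g(h_i,u_i).\tag{1}
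$$

The heads satisfy $\max_\eta\|W^{QK}_\eta\|\le B$ and $\sum_\eta\|W^V_\eta\|\le B$.

The row-wise map $g$ is *smooth* in the following sense: it extends holomorphically to the tube $\{\|\operatorname{Im}u\|<1/B\}$, it is $B$-Lipschitz there, and $\|g(0)\|\le B$. For suitable $B$, this includes residual feedforward blocks of bounded norm with tanh, GELU, SiLU or softplus activations, and the normalization $u/\sqrt{1+u^\top u}$. The widths and the number of heads are unrestricted.

The final vectors $F_i(X)$ are the *agent outputs*. Their norms are at most a constant $B_0=B_0(B,L)$. A *team output* is $g_0(N^{-1}\sum_iF_i(X))$ for a smooth scalar map $g_0$.

A *transformer kernel* draws $y_i$ from $\mathcal N(F_i(X),I)$ or from $\operatorname{softmax}(F_i(X))$, independently over $i$. It returns $T(x_i,y_i)$ to agent $i$, where $T$ is any measurable map. In particular, every rule that uses only an agent's own token and private randomness is a transformer kernel.

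**Offline Cooperative MARL.** The joint state is $S=(s_1,\dots,s_N)$ and the joint action is $A=(a_1,\dots,a_N)$, with each $a_i$ in a finite set. Policies read the tokens $s_i$. Rewards and transitions read the tokens $x_i=(s_i,a_i)$. The agents share one reward, and $V^\pi$ is the expected return of $\pi$ from the initial distribution. The learner sees only $n$ samples collected in advance.

## 3 Provable Extrapolation with Set Transformers

### 3.1 Decay of High-Order Interactions

Given inputs $X,Y$ and $U\subseteq[N]$, let $X^U$ be $X$ with the tokens in $U$ replaced by those of $Y$. The interaction among the agents in $I$ is measured by the mixed difference

$$
\Delta_If(X,Y)=\sum_{U\subseteq I}(-1)^{|I\setminus U|}f(X^U).
$$

We call $f$ *$(M,R)$-regular*, where $R\ge1$, if

$$
\|\Delta_If(X,Y)\|\le M\,|I|!\,(R/N)^{|I|}\quad\text{for all }X,Y\text{ and }I\subseteq[N].\tag{2}
$$

We call it *$(M,R)$-regular off $i$* if (2) holds whenever $i\notin I$. A product kernel $\mathsf P(\cdot\mid X)=\bigotimes_i\mathsf P_i(\cdot\mid X)$ is *$R$-regular* if each measure-valued map $X\mapsto\mathsf P_i(\cdot\mid X)$ is $(2,R)$-regular off $i$. Thus each agent may depend on its own token in an arbitrary way.

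**Proposition 1.** *There are $M,R$, depending only on $B$ and $L$, such that every team output is $(M,R)$-regular, every agent output $F_i$ is $(M,R)$-regular off $i$, and every transformer kernel is $R$-regular.*

The next theorem takes the place of a Bellman completeness assumption.

**Theorem 2.** *If $f$ is real-valued and $(M,R')$-regular and $\mathsf P$ is $R$-regular, then $(\mathsf Pf)(X)=\int f\,d\mathsf P(\cdot\mid X)$ is $(2M,150RR')$-regular.*

### 3.2 Distribution Shift without Joint Coverage

For a vector-valued function $v$ on $\{0,1\}^N$, define the polynomial

$$
J(t)=\mathbb E_{z\sim\mathrm{Ber}(t)^{\otimes N}}v(z)=\sum_jJ_jt^j,\qquad J_j=\sum_{|I|=j}\Delta_Iv(\mathbf 0,\mathbf 1).\tag{3}
$$

We want to recover $J(1)=v(\mathbf 1)$ from the first few coefficients. Plain truncation fails because $J_j$ can grow exponentially in $j$, so we damp the terms. Put $\theta=1-e^{-4R}$. Let $T_1,T_2,\dots$ be independent, with $\Pr(T_i=m)=\theta^m/(4Rm)$ for $m\ge1$. For $k\ge1$ set

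$$
\lambda_j=\Pr(T_1+\dots+T_j\le k),\qquad \mathrm{bias}_k(M,R)=4Me^{4R}\big(1+e^{-4R}/2\big)^{-k}.\tag{4}
$$

**Proposition 3.** *If $v$ is $(M,R)$-regular, then $\|J(t)\|\le2M$ for every complex $t$ within distance $1/(2R)$ of $[0,1]$. Moreover,*

$$
\Big\|J(1)-\sum_{j\le k}\lambda_jJ_j\Big\|\le\mathrm{bias}_k(M,R).
$$

Say that $\nu$ *covers $\mu$ at cost $C\ge1$ per agent* if, for independent $X\sim\nu$ and $Y\sim\mu$,

$$
\mathbb E\|f(X^U)\|\le C^{|U|}\|f\|_\nu\quad\text{for all bounded measurable }f\text{ and all }U\subseteq[N].\tag{5}
$$

For example, (5) holds for product measures whose single-agent density ratios are at most $C^2$. Taking $U=[N]$ gives the usual exponential factor $C^N$. Regular functions incur a much smaller factor.

**Theorem 4.** *Suppose (5) holds and $f$ is $(M,R)$-regular off some agent. Then for every $k\ge1$,*

$$
\mathbb E_\mu\|f\|\le C\big(2eC(1+N/k)\big)^k\|f\|_\nu+\mathrm{bias}_k(M,R).
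$$

The theorem applies to the difference of any two smooth set transformers, however they were trained.

## 4 Offline MARL under Per-Agent Coverage

### 4.1 Model-Free Offline Reinforcement Learning

Episodes have $H$ steps, and the initial joint state has an arbitrary distribution. At each step, the transition is a transformer kernel. The observed reward lies in $[-1,1]$, and its conditional mean is a team output. None of these networks is known.

The data are $n$ independent episodes from a known behavior policy $b$. The learner competes with a finite class $\Pi$. At each step, $b$ and the members of $\Pi$ are transformer kernels, so they may attend to the whole team.

**Assumption 1.** For all $\pi\in\Pi$, steps $h$, agents $i$, actions $a$ and joint states $S$, we have $\pi_{h,i}(a\mid S)\le C\,b_{h,i}(a\mid S)$.

#### 4.1.1 Algorithm

For an episode with total reward $G$, compute one importance weight per agent:

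$$
w_i^\pi=\prod_{h=1}^H\frac{\pi_{h,i}(a_{h,i}\mid S_h)}{b_{h,i}(a_{h,i}\mid S_h)}.
$$

Take $\lambda_j$ from (4) with $R_H=(150R)^{2H}R$ in place of $R$. Writing $\widehat{\mathbb E}$ for the average over episodes, set

$$
\widehat V^\pi=\widehat{\mathbb E}\Big[G\sum_{j=0}^k\lambda_j\,e_j(w_1^\pi-1,\dots,w_N^\pi-1)\Big],\qquad\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat V^\pi.\tag{6}
$$

Ordinary importance sampling is the case $k=N$ and $\lambda_j=1$. Given the weights, (6) takes $O(Nk)$ arithmetic operations per episode and policy.

#### 4.1.2 Bound on the Suboptimality Gap

**Theorem 5.** *Let Assumption 1 hold and put $\ell=\log(1/\varepsilon)$. There are $K_1,K$, depending only on $B,L,H,C$, with the following property. If $k=\lceil K_1\ell\rceil$ and*

$$
n\ge(2+N/\ell)^{K\ell}\log(2|\Pi|/\delta),
$$

*then with probability at least $1-\delta$ we have $|\widehat V^\pi-V^\pi|\le\varepsilon/2$ for all $\pi\in\Pi$. In particular, $\max_{\pi\in\Pi}V^\pi-V^{\widehat\pi}\le\varepsilon$.*

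The bound does not depend on the state space or on the number of parameters in the environment.

The remaining dependence on $N$ comes from independent exploration. For evaluating one given policy, a small amount of coordination removes it.

**Proposition 6.** *Fix $\pi$ and $t_0\in(0,1]$. Suppose a number $t\in[0,t_0]$ can be chosen for each episode, and each agent then independently follows $\pi$ with probability $t$ and $b$ otherwise. Then $\varepsilon^{-K}\log(2/\delta)$ episodes suffice to estimate $V^\pi$ within $\varepsilon$ with probability $1-\delta$, where $K=K(B,L,H,t_0)$.*

### 4.2 Model-Based Offline Reinforcement Learning

#### 4.2.1 Neural Nonlinear Regulator

We adopt the discounted Gaussian model of Zhang et al. (2022), with smooth networks:

$$
s_i'=F_i^*(S,A)+\xi_i,\qquad \xi_i\sim\mathcal N(0,I)\text{ independently}.
$$

Here $F^*$ belongs to a known class $\mathcal M$ of networks of the form (1). The reward $r(S,A)\in[0,1]$ is known and measurable, and the discount factor is $\gamma$. The initial states are independent Gaussians with identity covariance and means of norm at most $B_0$. The data are $n$ independent transitions with $(S,A)\sim\nu$.

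**Assumption 2.** The law $\nu$ is a mixture of product laws. In each of them, $s_i\sim\mathcal N(m_i,I)$ with $\|m_i\|\le B_0$, and every action has probability at least $p$ given $s_i$.

This is a condition on exploration alone. Suppose each agent acts on the joint past, its own current state and private randomness, and gives every action probability at least $p$. Conditioning on the past shows that the visitation distribution satisfies Assumption 2.

#### 4.2.2 Algorithm

Let $\mathcal M_n\subseteq\mathcal M$ be a finite $1/n$-net in the norm $\sup_{X,i}\|F_i(X)\|$. Fit

$$
\widehat F\in\arg\min_{F\in\mathcal M_n}\widehat{\mathbb E}\sum_i\|s_i'-F_i(S,A)\|^2,
$$

and let $\widehat\pi$ be greedy for the optimal value function of the fitted model. If $\mathcal M$ has a bounded Lipschitz parametrization by $P$ numbers, then $\log|\mathcal M_n|=O(P\log n)$. Pessimism is unnecessary, because (5) turns out to hold for every policy.

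#### 4.2.3 Bound on the Suboptimality Gap

Let $V^*$ be the optimal value over all centralized policies, and let $d(S,S')=N^{-1}\sum_i\|s_i-s_i'\|$.

**Theorem 7.** *Let Assumption 2 hold. If*

$$
n\ge(2+N/\ell)^{K\ell}\log(2|\mathcal M_n|/\delta),
$$

*then $V^*-V^{\widehat\pi}\le\varepsilon$ with probability at least $1-\delta$, in each of the following cases.*

*(a) The reward is arbitrary, $\ell=\log\frac{N}{\varepsilon(1-\gamma)}$, and $K=K(B,L,p)$.*

*(b) The reward is $B$-Lipschitz in $S$ for the metric $d$, the embeddings are $B$-Lipschitz in $s$, $\ell=\log(1/\varepsilon)$, and $K=K(B,L,p,\gamma)$.*

## 5 Lower Bounds

Theorems 5 and 7 are optimal up to the constant in the exponent. This holds even if the learner only has to choose between two known environments.

**Theorem 8.** *There are $c,\varepsilon_0>0$, depending only on $\gamma$, such that the following holds for all $N$ and $\varepsilon\le\varepsilon_0$. Consider the setting of Theorem 5, 7(a) or 7(b), with the corresponding $\ell$. There are two instances, with $B=2$, one layer, two actions and uniform exploration, such that any algorithm that is $\varepsilon$-optimal with probability at least $2/3$ on both needs*

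$$
n\ge(2+N/\ell)^{c\ell}.
$$

*The class $\Pi$ or $\mathcal M$ has two elements, and the networks have $O(\ell)$ heads.*

*If the row-wise map may be a single ReLU unit, there are such instances, with one head, for which $n\ge c\,e^{N/8}/N$.*

For fixed $\varepsilon$ and $H$, $2^{O(N)}$ samples suffice without smoothness. One uses ordinary importance sampling in Theorem 5, or (5) with $U=[N]$ in the proof of Theorem 7(a). This completes the table in Section 1.

The ReLU instances use only uniform attention and a ReLU unit, both of which are part of the architecture of Zhang et al. (2022). They are consistent with the bounds in that paper because the concentrability coefficient is exponential on them. The two environments differ by a constant under the optimal policy, but they coincide on the data except with probability $e^{-N/8}$ per sample.

For one attention layer we can identify the exponent. Take $H=1$ and i.i.d. states. Let $\pi$ and $b$ use only the agent's own state and satisfy $\alpha\le\pi/b\le\beta$, where $0<\alpha<1<\beta$. Let the mean reward be $N^{-1}\sum_iu_i$, with scalar $u_i$ from one layer of (1). Write $n_B(N,\varepsilon)$ for the minimax number of samples needed to estimate $V^\pi$ within $\varepsilon$ with probability $2/3$. Put

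$$
\varphi=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
$$

**Theorem 9.** *For every $B$,*

$$
\limsup_{N\to\infty}\frac{\log n_B(N,\varepsilon)}{\log N}\le\frac{\log(1/\varepsilon)}{\log(1/\varphi)}+O(1).
$$

*For every $\varphi'\in(0,\varphi)$ and all sufficiently large $B$,*

$$
\liminf_{N\to\infty}\frac{\log n_B(N,\varepsilon)}{\log N}\ge\frac{\log(1/\varepsilon)}{\log(1/\varphi')}-O(1).
$$

*The $O(1)$ terms do not depend on $\varepsilon$. The upper bound is attained by (6) with different weights $\lambda_j$.*

For example, if the single-agent ratios lie in $[1/2,2]$, the leading term of the exponent tends to $\log_3(1/\varepsilon)$ as $B$ grows.

## 6 Concluding Remarks

Under independent exploration, a small generalization error does not by itself remove the curse of many agents. With ReLU networks the cost remains exponential. With smooth networks and smooth rewards it is polynomial in $N$ at each fixed accuracy, and the degree must grow like $\log(1/\varepsilon)$.

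Our general bounds are tight in $N$ and $\varepsilon$ only. Their constants grow very quickly with $B$ and $L$, and the constant in Theorem 5 is doubly exponential in $H$. Theorem 7 does not address the cost of fitting or planning. We leave open the optimal dependence on the horizon and the case of logits that grow with $N$.

# Supplementary Materials

## A Proof of Proposition 1

**Step 1: Give the tokens complex weights.** Fix $X,Y$ and run the network on all $2N$ tokens, with a weight $\omega_j$ on token $j$. This means that we multiply the $j$th term of each numerator and denominator in (1) by $\omega_j$, and replace the final average by the weighted sum.

We claim that there are $\rho,K>0$, depending only on $B,L$, with the following property. For every probability vector $\omega^0$, all hidden vectors are holomorphic near the complex ball $\|\omega-\omega^0\|_1\le\rho$, and on this ball

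$$
\|h_j(\omega)-h_j(\omega^0)\|\le K\|\omega-\omega^0\|_1.
$$

We argue by induction on the layer. The embeddings do not depend on $\omega$. At $\omega^0$ all hidden vectors are real and bounded by a constant. Hence the logits are bounded and every denominator is at least some $c>0$.

Put $a=\|\omega-\omega^0\|_1$. If the inputs of a layer move by $O(a)$, then each denominator moves by $O(a)$, and the numerator of head $\eta$ moves by $O(a\|W^V_\eta\|)$. After decreasing $\rho$, the denominators have modulus at least $c/2$. Since $\sum_\eta\|W^V_\eta\|\le B$, each $u_j$ is holomorphic and moves by $O(a)$. After decreasing $\rho$ again, $(h_j,u_j)$ stays in the tube where $g$ is holomorphic and Lipschitz. This proves the claim.

The same argument covers the team output. We may also assume $K\rho\le1$.

**Step 2: Apply Cauchy's estimate.** Let $|I|=k\ge1$. For $\zeta\in\mathbb C^I$, give $x_j$ weight $(1-\zeta_j)/N$ and $y_j$ weight $\zeta_j/N$, with $\zeta_j=0$ for $j\notin I$. Let $\tilde f(\zeta)$ be the team output, or the output at a token $x_i$ with $i\notin I$. Then

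$$
\Delta_If(X,Y)=\int_{[0,1]^I}\Big(\prod_{j\in I}\partial_{\zeta_j}\Big)\tilde f(\zeta)\,d\zeta.
$$

By Step 1, $\tilde f$ is holomorphic and bounded by a constant $M$ on the polydisc of radius $\rho N/(2k)$ around each point of $[0,1]^I$. The integrand is therefore at most

$$
M\big(2k/(\rho N)\big)^k\le M\,k!\,\big(2e/(\rho N)\big)^k.
$$

Take $R=\max\{1,2e/\rho\}$. The case $I=\emptyset$ is boundedness.

**Step 3: Treat the kernels.** The Gaussian and softmax densities $p(y\mid F)$ are holomorphic in $F$ for $\|\operatorname{Im}F\|\le1$. Their $L^1$ norms in $y$ are at most $e^{1/2}$ and $1/\cos1$ there, and both numbers are below 2. Apply Cauchy's formula for each $y$ and integrate over $y$. This gives the bound of Step 2 with $M=2$. Since $i\notin I$, the map $T(x_i,\cdot)$ is the same in all terms of the mixed difference. Pushing forward by it does not increase total variation. ∎

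## B Proof of Theorem 2

Clearly $|\mathsf Pf|\le M$. Fix $X,Y$ and $I$ with $|I|=k\ge1$. We use formal variables $(z_i)_{i\in I}$, with $z^W=\prod_{i\in W}z_i$ and $\sigma=N^{-1}\sum_{i\in I}z_i$. For power series, $P\ll Q$ means that the absolute value of each coefficient of $P$ is at most the corresponding coefficient of $Q$.

**Step 1: Expand the single-agent kernels.** For $z\in\{0,1\}^I$, Möbius inversion gives

$$
\mathsf P_j(\cdot\mid X^{\operatorname{supp}z})=\mathsf P_j(\cdot\mid X)+D_j(z),\qquad D_j(z)=\sum_{\emptyset\ne W\subseteq I}z^W\Delta_W\mathsf P_j(X,Y).
$$

Every coefficient of $D_j$ is a signed measure of total mass zero.

Let $|W|=m$. If $j\notin W$, the coefficient has norm at most $2\,m!(R/N)^m$. If $j\in W$, it is a difference of two mixed differences over $W\setminus\{j\}$, so its norm is at most $4(m-1)!(R/N)^{m-1}$.

Let $d_j(z)$ be $D_j(z)$ with each coefficient replaced by its norm. Since $m!\sum_{|W|=m}z^W\ll(N\sigma)^m$, we obtain

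$$
\frac1N\sum_{j=1}^Nd_j(z)\ll2\sum_{m\ge1}(R\sigma)^m+4\sigma\sum_{m\ge0}(R\sigma)^m\ll\frac{6R\sigma}{1-R\sigma}.\tag{7}
$$

**Step 2: Expand the product.** On $\{0,1\}^I$, the function $z\mapsto\mathsf Pf(X^{\operatorname{supp}z})$ agrees with the polynomial

$$
Q(z)=\sum_{U\subseteq[N]}\int f\;d\Big(\bigotimes_{j\in U}D_j(z)\otimes\bigotimes_{j\notin U}\mathsf P_j(\cdot\mid X)\Big).
$$

We expand $Q$ without reducing the powers of the $z_i$.

Consider an integral of $f$ against measures $m_j$ of mass zero in the coordinates $j\in U$, and probability measures in the other coordinates. We may replace $f$ by its mixed difference over $U$, taken from fixed reference tokens in those coordinates. Indeed, every added term is constant in some coordinate of $U$ and so integrates to zero. The integral is thus at most $M|U|!(R'/N)^{|U|}\prod_{j\in U}\|m_j\|$ in absolute value.

Using $u!\,e_u(d_1,\dots,d_N)\ll(\sum_jd_j)^u$ and (7), we get

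$$
Q(z)\ll M\,\Psi(\sigma),\qquad\Psi(\sigma)=\sum_{u\ge0}\Big(\frac{6RR'\sigma}{1-R\sigma}\Big)^u.
$$

Put $\sigma_0=1/(13RR')$. For $|\sigma|\le\sigma_0$, the ratio in this series has modulus at most $1/2$. The series therefore converges absolutely there, and $|\Psi|\le2$.

**Step 3: Extract the mixed difference.** Suppose $k/N\le\sigma_0/2$. The mixed difference of a monomial over $\{0,1\}^I$ is one if the monomial contains every variable, and zero otherwise. It therefore respects $\ll$, and

$$
|\Delta_I\mathsf Pf|\le M\sum_{m=0}^k(-1)^{k-m}\binom km\Psi(m/N)=MN^{-k}\Psi^{(k)}(\xi)
$$

for some $\xi\in[0,k/N]$. By Cauchy's estimate with radius $\sigma_0/2$, this is at most $2M\,k!(26RR'/N)^k$.

If $k/N>\sigma_0/2$, use $|\Delta_I\mathsf Pf|\le2^kM$ together with

$$
k!\,(150RR'/N)^k\ge\big(150/(26e)\big)^k\ge2^k.\qquad∎
$$

## C Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* The polynomial $J$ is the restriction to the diagonal of the multilinear extension of $v$. For $t\in[0,1]$, the quantity $J^{(j)}(t)/j!$ is therefore a sum of $\binom Nj$ averages of mixed differences of order $j$. By (2), its norm is at most $MR^j$. Taylor expansion around $t$ proves the first claim.

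Let $\psi(u)=-\log(1-\theta u)/(4R)$. This is the generating function of $T_1$, and $\psi(1)=1$. Put $u_0=(1+\theta)/(2\theta)\ge1+e^{-4R}/2$.

For $|u|\le u_0$, the number $1-\theta u$ has positive real part, and its modulus lies in $[(1-\theta)/2,2]$. Hence

$$
-\frac{\log2}{4R}\le\operatorname{Re}\psi(u)\le1+\frac{\log2}{4R},\qquad|\operatorname{Im}\psi(u)|\le\frac{\pi}{8R}.
$$

So $\psi(u)$ is within $1/(2R)$ of $[0,1]$, and the $m$th Taylor coefficient of $J\circ\psi$ has norm at most $2Mu_0^{-m}$.

All these coefficients sum to $J(1)$. Since $J\circ\psi=\sum_jJ_j\psi^j$, those of degree at most $k$ sum to $\sum_{j\le k}\lambda_jJ_j$. The remainder is at most $2Mu_0^{-k}/(u_0-1)\le\mathrm{bias}_k(M,R)$. ∎

*Proof of Theorem 4.* Let $f$ be regular off $i$, and draw $X\sim\nu$ and $Y\sim\mu$ independently. The function $v(z)=f(X^{\operatorname{supp}z\cup\{i\}})$ does not depend on $z_i$. It is therefore $(M,R)$-regular, and $v(\mathbf 1)=f(Y)$. By (5),

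$$
\mathbb E\|\Delta_Iv(\mathbf 0,\mathbf 1)\|\le C(2C)^{|I|}\|f\|_\nu.
$$

Apply Proposition 3 for each $X,Y$, use $0\le\lambda_j\le1$, and take expectations. ∎

## D Proofs of Theorem 5 and Proposition 6

*Proof of Theorem 5.* Fix $\pi$. For $z\in\{0,1\}^N$, let $v(z)$ be the expected return when the agents with $z_i=1$ follow $\pi$ and the others follow $b$.

**Step 1: Show that $v$ is regular.** Add $z_i$ to the token of agent $i$. One time step then consists of two product kernels,

$$
(z_i,s_i)\mapsto(z_i,s_i,a_i)\mapsto(z_i,s_i').
$$

In a mixed difference off $i$, the token of agent $i$ is fixed, and so is its choice between $\pi$ and $b$. Both kernels are therefore $R$-regular by Proposition 1.

The expected reward at any step, given the initial tokens, is obtained by applying at most $2H$ such kernels to a team output. Apply Theorem 2 repeatedly, sum over the steps, and average over the initial state. This shows that $v$ is $(M_H,R_H)$-regular with $M_H=H4^HM$.

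**Step 2: Bound the bias.** A change of measure gives $v(z)=\mathbb E_b[G\prod_{i:z_i=1}w_i^\pi]$. The polynomial (3) is therefore

$$
J(t)=\mathbb E_b\Big[G\prod_i\big(1+t(w_i^\pi-1)\big)\Big],\qquad J_j=\mathbb E_b\big[G\,e_j(w^\pi-\mathbf 1)\big].
$$

Since $J(1)=V^\pi$, Proposition 3 bounds the bias of (6) by $\mathrm{bias}_k(M_H,R_H)$. This is at most $\varepsilon/4$ for a sufficiently large $K_1\ge1$.

**Step 3: Bound the fluctuation.** We have $|w_i^\pi-1|\le C^H$. Each term averaged in (6) thus has absolute value at most

$$
\Gamma=H\big(eC^H(1+N/k)\big)^k\le(2+N/\ell)^{O(\ell)}.
$$

By Hoeffding's inequality and a union bound, $n\ge32\Gamma^2\varepsilon^{-2}\log(2|\Pi|/\delta)$ episodes make all fluctuations at most $\varepsilon/4$ with probability at least $1-\delta$. ∎

*Proof of Proposition 6.* An episode run with fraction $t$ has mean return $J(t)$. Put $\rho=1/(2R_H)$ and $t_1=\min\{t_0,\rho/8\}$. Estimate $J$ within $\eta$ at the nodes $jt_1/m$, for $0\le j\le m$, and let $\widehat J$ be the polynomial of degree at most $m$ interpolating these estimates. For complex $|t|\le\rho/8$,

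$$
|\widehat J(t)-J(t)|\le M_H(2/7)^m+\eta\,\big(e\rho/(2t_1)\big)^m.
$$

The first term comes from Hermite's remainder formula on the circle of radius $\rho$. The second bounds the effect of the errors through the Lagrange basis.

By Cauchy's estimate, each coefficient of $\widehat J-J$ of degree at most $k$ is at most $(8/\rho)^k$ times this bound. Take $k=O(\ell)$ as above, then $m=O(\ell)$ sufficiently large, and then $\eta=e^{-O(\ell)}$ sufficiently small. With these choices, $\sum_{j\le k}\lambda_j\widehat J_j$ is within $\varepsilon$ of $V^\pi$. Hoeffding's inequality at the $m+1$ nodes gives the sample bound. ∎

## E Proof of Theorem 7

**Step 1: Bound the regression error.** For a network $F$, put

$$
D_F(X)=\frac1N\sum_i\|F_i-F_i^*\|^2\le4B_0^2,\qquad Z_F=\frac1N\sum_i\big(\|s_i'-F_i\|^2-\|s_i'-F_i^*\|^2\big).
$$

Given $X$, the variable $Z_F$ is Gaussian with mean $D_F$ and variance $4D_F/N$. For $\vartheta=1/(4+6B_0^2)$ it follows that

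$$
\mathbb Ee^{-\vartheta Z_F}\le\mathbb Ee^{-\vartheta D_F/2}\le e^{-\vartheta\,\mathbb ED_F/4},\qquad
\mathbb Ee^{\vartheta Z_F}\le\mathbb Ee^{3\vartheta D_F/2}\le e^{3\vartheta\,\mathbb ED_F}.
$$

Apply the Chernoff bound with the first inequality to every $F\in\mathcal M_n$, and with the second to the net point nearest to $F^*$. Since $\widehat F$ minimizes $\widehat{\mathbb E}Z_F$, with probability at least $1-\delta$ we have

$$
\mathbb E_\nu D_{\widehat F}\le\frac{12}{n^2}+\frac{8\log(2|\mathcal M_n|/\delta)}{\vartheta n}.\tag{8}
$$

**Step 2: Show that every policy is covered.** Let $\mu^\pi$ be the normalized discounted visitation law of a policy $\pi$ in the true model. It is a mixture of laws $\mu'$ under which the states are independent Gaussians with means of norm at most $B_0$. The actions may depend on all the states.

Let $\nu'$ be a product component of $\nu$. The likelihood ratio between $\mathcal N(m,I)$ and $\mathcal N(m',I)$ has second moment $e^{\|m-m'\|^2}\le e^{4B_0^2}$. Given the states in $U$, the likelihood ratio of the actions in $U$ has second moment at most $p^{-|U|}$. The marginals on $U$ therefore satisfy

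$$
\mathbb E_{\nu'}(d\mu'_U/d\nu'_U)^2\le(e^{4B_0^2}/p)^{|U|}.
$$

By Cauchy–Schwarz, (5) holds for $\mu',\nu'$ with $C=e^{2B_0^2}/\sqrt p$. Averaging over the components and using Jensen's inequality gives (5) for $\mu^\pi,\nu$.

Now apply Theorem 4 to each $\widehat F_i-F_i^*$ and average over $i$. This gives

$$
\mathcal E:=\sup_\pi\mathbb E_{\mu^\pi}d(\widehat F,F^*)\le C\big(2eC(1+N/k)\big)^k\big(\mathbb E_\nu D_{\widehat F}\big)^{1/2}+\mathrm{bias}_k(2M,R).\tag{9}
$$

**Step 3: Bound the suboptimality gap.** Let $\widetilde V$ be the optimal value function of the fitted kernel $\widehat{\mathsf P}$, and let $\mathsf P^*$ be the true kernel. For every policy, telescoping gives

$$
V^\pi-\mathbb E\widetilde V(S_0)=\frac1{1-\gamma}\,\mathbb E_{\mu^\pi}\Big[\big(r+\gamma\widehat{\mathsf P}\widetilde V-\widetilde V\big)+\gamma(\mathsf P^*-\widehat{\mathsf P})\widetilde V\Big].
$$

The first term is nonpositive, and it vanishes under $\widehat\pi$. Hence

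$$
V^*-V^{\widehat\pi}\le\frac2{1-\gamma}\sup_\pi\mathbb E_{\mu^\pi}\big|(\mathsf P^*-\widehat{\mathsf P})\widetilde V\big|.
$$

In case (a), we have $0\le\widetilde V\le1/(1-\gamma)$. Pinsker's inequality for the two Gaussians bounds the integrand by $N\,d(\widehat F,F^*)/(2(1-\gamma))$. The gap is thus at most $N\mathcal E/(1-\gamma)^2$.

In case (b), the attention weights are at most $K/N$ on bounded hidden vectors. Differentiating (1) along a segment shows that changes $\dot h_j$ in the inputs change $u_i$ by at most $K(\|\dot h_i\|+N^{-1}\sum_j\|\dot h_j\|)$. So for fixed $A$, the map $\widehat F$ is $\Lambda$-Lipschitz for the metric $d$, where $\Lambda=\Lambda(B,L)\ge1$.

Choose $a\in(0,1]$ with $\gamma\Lambda^a<1$. The reward is $a$-Hölder with constant $B^a$. By coupling the noise, a Bellman update takes a Hölder constant $K'$ to at most $B^a+\gamma\Lambda^aK'$. Value iteration then shows that $\widetilde V$ is $a$-Hölder with constant $B^a/(1-\gamma\Lambda^a)$. The same coupling and Jensen's inequality bound the gap by $K\mathcal E^a$.

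In both cases it suffices to have $\mathcal E\le e^{-K_2\ell}$ for a suitable constant $K_2$. Take $k$ to be a sufficiently large multiple of $\ell$ in (9), and then use (8). ∎

## F Proof of Theorem 8

The actions are $\pm1$ and are uniform in the data. Write $\bar a=N^{-1}\sum_ia_i$.

**Step 1: Reduce to testing a sign.** Let $q:[-1,1]\to[-1/2,1/2]$ satisfy $q(-1)\le0<q(1)$. We define two instances, indexed by $\pm$.

In the model-free setting, take $H=1$ and a reward in $\{-1,1\}$ with mean $\pm q(\bar a)$. Let $\Pi$ consist of the two constant policies. The gaps of any policy in the two instances sum to at least $q(1)-q(-1)\ge q(1)$. The Kullback–Leibler divergence per sample is

$$
\mathbb E\Big[q\log\frac{1+q}{1-q}\Big]\le3\,\mathbb Eq(\bar a)^2.
$$

Put $\kappa=1$ in this setting.

In the model-based setting, the states are scalar and $F_i^*=\pm q(\bar a)$. Initially and under $\nu$, the states are standard normal. The divergence per sample is $2N\,\mathbb Eq(\bar a)^2$. Let $\Phi$ be the standard normal distribution function.

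- In case (a), take $r=\mathbf 1\{\sum_is_i>0\}$ and $\kappa=\sqrt N$.
- In case (b), take $r=N^{-1}\sum_i\Phi(s_i)$ and $\kappa=1/\sqrt2$.

In both cases, a joint action produces the expected reward $\Phi(\pm\kappa q(\bar a))$ at the next step, whatever the current state. A given policy has the same law of its first action in both instances. Counting only the loss from that action, its two gaps sum to at least

$$
\gamma\big[\Phi(\kappa q(1))-\Phi(\kappa q(-1))\big]\ge\frac\gamma3\min\{1,\kappa q(1)\}.
$$

Suppose that $6\varepsilon<\gamma\min\{1,\kappa q(1)\}$. In all three settings, no policy is then $\varepsilon$-optimal in both instances. A successful algorithm therefore tests the sign with error at most $1/3$. By Pinsker's inequality, the divergence between the two laws of the dataset is at least $2/9$. Thus

$$
n\ge\frac1{14N\,\mathbb Eq(\bar a)^2}.\tag{10}
$$

**Step 2: Construct the smooth instances.** Embed an action as $(1,a)$. For $0\le\tau\le1/2$, take a head with logits $a_j\operatorname{artanh}\tau$ and values $(a_j-\tau)/(1-\tau^2)$. The attention average of the $a_j$ is $(\bar a+\tau)/(1+\tau\bar a)$, so this head outputs $\bar a/(1+\tau\bar a)$.

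Let $k\ge3$ be odd. For $0\le j<k$, put $\tau_j=j/(2k)$ and $c_j=\prod_{l\ne j}(\tau_j-\tau_l)^{-1}$. The formula for the divided difference of $\tau\mapsto1/(1+\tau t)$ gives

$$
q(t):=12^{-k}\sum_jc_j\frac t{1+\tau_jt}=\frac{12^{-k}\,t^k}{\prod_j(1+\tau_jt)}.
$$

We have $\sum_j|c_j|=4^{k-1}k^k/k!\le(4e)^k/4$. Hence $\pm q(\bar a)$ is computed by one layer with $k$ heads and $B=2$. Moreover,

$$
q(-1)<0,\qquad q(1)\ge18^{-k},\qquad|q(t)|\le6^{-k}|t|^k\quad\text{for }|t|\le1.
$$

The moments of an average of random signs satisfy

$$
\mathbb E\bar a^{2k}\le\min\{1,(2k-1)!!/N^k\}\le\min\{1,k/N\}^k\le3^k(2+N/k)^{-k}.
$$

So $\mathbb Eq(\bar a)^2\le12^{-k}(2+N/k)^{-k}$. Since $14N\le12^k(2+N/k)$, inequality (10) gives $n\ge(2+N/k)^{k-1}$.

Choose the largest odd $k$ with $18^k<\gamma\kappa/(6\varepsilon)$. For $\varepsilon\le\varepsilon_0$, the hypothesis of Step 1 holds, $k\ge3$, and $c\ell\le k-1<k\le\ell$. This proves the first bound.

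**Step 3: Construct the ReLU instances.** Uniform attention computes $\bar a$. Take $q(t)=\operatorname{ReLU}(t-1/2)$. Then $q(1)=1/2$ and $q(-1)=0$. Hoeffding's inequality gives $\mathbb Eq(\bar a)^2\le e^{-N/8}/4$, and (10) proves the second bound. ∎

## G Proof of Theorem 9

We use a classical formula of Chebyshev (Timan, 1963, Section 2.11). The error of best uniform approximation of $1/u$ on $[\alpha,\beta]$ by polynomials of degree at most $m$ is

$$
E_m(\alpha,\beta)=\frac{\beta-\alpha}{2\alpha\beta}\,\varphi^m.
$$

**Step 1: Prove the upper bound.** Let $\mu_0$ and $\mu_1$ be the token laws under $b$ and $\pi$, and put $\mu_t=(1-t)\mu_0+t\mu_1$. Then $J(t)$ is the mean reward under $\mu_t^{\otimes N}$. Write $l_\eta$ and $v_\eta$ for the logits and values of head $\eta$, and define

$$
J^\infty(t)=\sum_\eta\int\frac{\int e^{l_\eta(x,y)}v_\eta(y)\,d\mu_t(y)}{\int e^{l_\eta(x,y)}\,d\mu_t(y)}\,d\mu_t(x).
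$$

The logits and values are bounded, so $|J-J^\infty|\le K/\sqrt N$ on $[0,1]$.

Each denominator equals its value at $t=0$ times $1+\tau t$, for some $\tau\in[\alpha-1,\beta-1]$. Hence $J^\infty$ is a signed mixture, of total mass at most $K$, of the functions $t^i/(1+\tau t)$ with $i\in\{0,1,2\}$.

By this representation and Proposition 3, $J-J^\infty$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Apply Vitali's theorem along any sequence of instances with $N\to\infty$. It shows that each Taylor coefficient of $J-J^\infty$ at zero tends to zero, uniformly over the instances.

Let $k=m+2$ and $\lambda_0=\lambda_1=1$. Choose the other weights so that $\sum_{j=0}^m\lambda_{j+2}(-\tau)^j$ approximates $1/(1+\tau)$ within $E_m(\alpha,\beta)$. The rule $J\mapsto\sum_{j\le k}\lambda_jJ_j$ for estimating $J(1)$ is exact on affine functions. Its error on $t^2/(1+\tau t)$ is at most $E_m(\alpha,\beta)$. Modulo affine functions, $t^i/(1+\tau t)$ equals $(-\tau)^{2-i}t^2/(1+\tau t)$. The bias of (6) is therefore at most $K\varphi^k+o(1)$.

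The variables $w_i^\pi-1$ are independent and centered. So the $e_j(w^\pi-\mathbf 1)$ are orthogonal, with second moments $\binom Nj\operatorname{Var}(w_1^\pi)^j$. For fixed $k$, the variance of (6) is $O(N^k/n)$. Take $k=\log(1/\varepsilon)/\log(1/\varphi)+O(1)$ and apply Chebyshev's inequality.

**Step 2: Prove the lower bound.** Use the actions $0$ and $1$, with $b(1)=(1-\alpha)/(\beta-\alpha)$, $\pi(1)=\beta b(1)$ and $\pi(0)=\alpha b(0)$. The empirical action law equals $\mu_t$ for a real random variable $t$. Under $b$, we have $\mathbb Et^{2k}=O(N^{-k})$ for each fixed $k$. Under $\pi$, we have $t\to1$ in probability.

Choose $[\alpha',\beta']\subset(\alpha,\beta)$ whose value of $\varphi$ is at least $\varphi'$. For $1+\tau\in[\alpha',\beta']$, define $\theta$ by $1+\tau=\alpha+\theta(\beta-\alpha)$. Take a head with values $a-\theta$, whose exponentiated logit is $\theta/b(1)$ on action 1 and $(1-\theta)/b(0)$ on action 0. Its output is

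$$
(\beta-\alpha)\,\theta(1-\theta)\,\frac t{1+\tau t}.
$$

Since $\theta$ stays in a compact subset of $(0,1)$, the logits are bounded. The prefactor is bounded below, and so is $1+\tau t$ for every feasible $t$.

By the alternation theorem, there are $m+2$ nodes $\tau_j\in[\alpha'-1,\beta'-1]$ and weights with $\sum_j|c_j|=1$ such that

$$
\sum_jc_j\tau_j^i=0\quad(0\le i\le m),\qquad\sum_j\frac{c_j}{1+\tau_j}=E_m(\alpha',\beta').
$$

Put $q(t)=c_0\sum_jc_jt/(1+\tau_jt)$. Choose $c_0$ small and $B$ large, both independently of $m$. Then $\pm q$ are admissible mean rewards and $|q|\le1/2$. The moment conditions give $|q(t)|=O_m(|t|^{m+2})$.

With rewards in $\{-1,1\}$, the divergence per sample between the two instances is therefore $O_m(N^{-m-2})$. The two values of $\pi$ converge to $\pm c_0E_m(\alpha',\beta')$. If $c_0E_m(\alpha',\beta')>\varepsilon$, an estimator of accuracy $\varepsilon$ determines the sign for large $N$, and Pinsker's inequality gives $n=\Omega_m(N^{m+2})$. The largest such $m$ is at least $\log(1/\varepsilon)/\log(1/\varphi')-O(1)$. ∎
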